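# Tight Limits on the Cost–Delay Trade-off for Cost-Distance Steiner Trees of Nearly Minimum Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ and $D$ be the minimum connection cost and the minimum delay cost of a uniform cost-distance Steiner tree instance. Khazraei and Held turn a minimum Steiner tree into a solution of value at most $(1+\varepsilon)C+(1+b)D$ with $b=1/\varepsilon$. Foos, Held and Spitzley improved this to $b=1/(2\varepsilon)$. We prove that, unless P = NP, no polynomial-time algorithm improves the constant $1/2$ as $\varepsilon\to0$. This holds even if a minimum Steiner tree is given and some tree is promised to attain $C$ and $D$ simultaneously.

More generally, we determine the optimal constant when detours are raised to an integer power $p$. It is $2p/(p+1)^{1+1/p}$, and it is multiplied by $\rho$ if the ratio of edge delays to edge costs varies by a factor $\rho$. For $1<p<\infty$ the matching algorithm is also new. For $p=\infty$ the constant is the 2 of shallow-light trees. For spanning trees we prove hardness of the same order $\rho/\varepsilon$, with smaller constants.

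## 1 Introduction

A tree that distributes a signal should be cheap, and it should reach its critical sinks quickly. The *cost-distance Steiner tree problem* [11] combines these goals. An instance consists of a connected graph $G$ with costs and delays $c,d:E(G)\to\mathbb{Q}_{>0}$, a root $r$, terminals $T\subseteq V(G)\setminus\{r\}$, and weights $w:T\to\mathbb{Q}_{\ge0}$. One looks for a tree $A$ containing $T\cup\{r\}$ that minimizes

$$c(A)+\sum_{t\in T}w(t)\,d_A(r,t), \tag{1}$$

where $c(A)$ is the total edge cost and $d_A$ is the delay along paths of $A$. An instance has *ratio* $\rho\ge1$ if $c\le d\le\rho c$. It is *uniform* if $\rho=1$, and *spanning* if $V(G)=T\cup\{r\}$. Terminals of positive weight are called *sinks*.

Let $C$ be the cost of a minimum Steiner tree, $h(v):=\operatorname{dist}_{(G,d)}(r,v)$, and $D:=\sum_t w(t)h(t)$. Starting from a minimum Steiner tree, the algorithm of Khazraei and Held [7] finds a solution of value at most

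$$(1+\varepsilon)C+(1+b)D \tag{2}$$

with $b=\rho/\varepsilon$, for any $\varepsilon>0$. With an approximate initial tree, this gives their factor 2.39 for uniform instances. For these instances, Foos, Held and Spitzley [5] obtained $b=1/(2\varepsilon)$ and the factor 2.05. The shallow-light trees of Khuller, Raghavachari and Young [8] have cost at most $(1+\varepsilon)C$ and bound every single delay by $(1+2\rho/\varepsilon)h(t)$; see [7, Section 5].

The examples showing tightness in [5, 8] are instances in which no tree is both cheap and fast. They limit analyses that compare with $C$ and $D$, and the authors of [5] therefore suggest looking for stronger lower bounds on the optimum. Perner [12] recently obtained the factor 2.041 by comparing with an optimum tree directly. He also proved lower bounds for particular classes of algorithms.

Less is known about arbitrary algorithms. Call a tree *perfect* if it is a minimum Steiner tree and contains a minimum-delay path from $r$ to every sink. The proof of [7, Theorem 1] shows that deciding the existence of a perfect spanning tree is NP-hard. The spanning case has no approximation scheme unless P = NP [2]. It is also NP-hard to decide whether a graph has a tree beating the shallow-light trade-off [8]. These results leave open whether a much better trade-off can be computed when a perfect tree exists.

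### 1.1 Our Contribution

We show that for small $\varepsilon$ it cannot. To treat weighted and worst-case delays together, define the *detour* of a terminal as $\tau_A(t):=d_A(r,t)-h(t)$. For an integer $p\ge1$, we call a Steiner tree $A$ *$(\varepsilon,b)$-balanced* if

$$c(A)+\sum_{t\in T}w(t)\,\tau_A(t)^p\;\le\;(1+\varepsilon)C+b^p\sum_{t\in T}w(t)\,h(t)^p. \tag{3}$$

For $p=1$, this says exactly that (1) is at most (2). For $p=\infty$, we require instead that $c(A)\le(1+\varepsilon)C$ and $\tau_A(t)\le b\,h(t)$ for every sink $t$. Terminals of weight zero have no delay requirement. Put

$$K_p:=\frac{2p}{(p+1)^{1+1/p}},\qquad K_\infty:=2.$$

Thus $K_1=1/2$ and $K_2\approx0.770$. Throughout, $p$ is fixed and $\rho,\varepsilon,\gamma$ are fixed rationals.

Our main result is the following. For every $\gamma\in(0,1)$ and all sufficiently small $\varepsilon$, it is NP-hard to find an $(\varepsilon,(1-\gamma)K_p\rho/\varepsilon)$-balanced tree, even if a minimum Steiner tree is given and a perfect tree exists (Theorem 3). On such instances $C+D$ equals the optimum of (1), so no stronger lower bound can help.

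Conversely, an $(\varepsilon,K_p\rho/\varepsilon)$-balanced tree can be computed from a minimum Steiner tree for every instance and every $\varepsilon$ (Theorem 4). The bounds of [5] and [8] are the two ends of this family.

Some restriction on $\varepsilon$ in the hardness result is necessary. For $p=\rho=1$ and under the same promise, [12, Proposition 2] gives $b=1/(4\varepsilon-2)<1/(2\varepsilon)$ for all $\varepsilon>1$. Our lower bounds concern the trade-off, and we claim no new bound on the single approximation factor for (1).

Section 2 proves hardness of order $\rho/\varepsilon$ for spanning instances. Section 3 describes instances without good balanced trees. In Section 4 we hide a perfect tree in these instances and obtain the main result. Section 5 contains the matching algorithm, and Section 6 concludes.

## 2 Hardness for Spanning Instances

Both of our reductions start from *label cover*. An instance consists of a simple bipartite graph $(X\cup Y,\mathcal E)$, a label set $\Sigma$, and maps $\pi_f:\Sigma\to\Sigma$ for $f\in\mathcal E$. A labeling $\lambda:X\cup Y\to\Sigma$ satisfies $f=\{x,y\}$, where $x\in X$, if $\pi_f(\lambda(x))=\lambda(y)$. We use the following consequence of the PCP theorem [1] and parallel repetition [13], applied to the regular formulas of [4].

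**Proposition 1.** *For every $\eta>0$ there are a label set $\Sigma$ and a constant $\Delta$ such that it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies at most $\eta|\mathcal E|$ edges. This holds for graphs in which all vertices on the same side have the same degree, between 1 and $\Delta$.*

We call the instances of the second kind *$\eta$-unsatisfiable*. We always orient trees away from $r$ and charge each edge to the vertex it enters.

The next theorem is a gap version of [7, Theorem 1]. There, the two literals of a variable are joined by a cheap edge, so a minimum spanning tree connects only one of them to the root. We replace this edge by a star of long paths. The covering constraints follow the style of the reductions in [3, 10].

**Theorem 1.** *For every $\gamma\in(0,1)$ there are $\kappa,\varepsilon_0>0$ such that the following holds for all $p\in\mathbb N\cup\{\infty\}$, $\rho\ge1$ and $0<\varepsilon<\varepsilon_0$. Let $b:=(1-\gamma)\kappa^{1/p}\rho/\varepsilon$, where $\kappa^{1/\infty}=1$. It is NP-hard to distinguish spanning instances of ratio $\rho$ that have a perfect tree from those that have no $(\varepsilon,b)$-balanced tree.*

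*Proof.* Let $\delta:=\gamma/6$, $H:=\lceil1/\delta\rceil$ and $\ell:=\lceil(1-5\delta)H/\varepsilon\rceil$. Choose $k$ with $(1-1/H)^k\le\delta/2$, and apply Proposition 1 with $\eta:=\delta^2/(8k^2)$. Let $\Phi$ be the set of all maps $\Sigma\to\{1,\dots,H\}$.

*Construction.* For every $x\in X$ and $\varphi\in\Phi$ we create a *star* of $H$ paths with a common end. Each path has $\ell$ edges of cost 1 and delay $\rho$. The other ends are the *tips* $(x,\varphi,i)$, $i=1,\dots,H$. Every tip is joined to $r$ by an edge of cost and delay $H$. Let $F$ be the number of tips.

A *pair* is an ordered pair of edges $f=\{x,y\}$ and $f'=\{x',y\}$ with the same $y\in Y$, possibly $f=f'$. We create one sink for every pair, every $B\subseteq\Sigma$, and every choice of maps $\varphi_a,\varphi'_a\in\Phi$ $(a\in\Sigma)$. It is joined by edges of cost and delay $H$ to the tips

$$(x,\varphi_a,\varphi_a(a))\ \text{ with }\pi_f(a)\in B,\qquad (x',\varphi'_a,\varphi'_a(a))\ \text{ with }\pi_{f'}(a)\notin B.$$

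If a sink has no neighbor, then $\pi_f$ and $\pi_{f'}$ have disjoint images, and we reject the label cover instance. Otherwise $h(t)=2H$ for all sinks. Each pair has $R:=2^{|\Sigma|}|\Phi|^{2|\Sigma|}$ sinks, so their total number is $N\le R\Delta^2F$. The vertices of the stars are terminals of weight zero.

Given a spanning tree $A$, call a tip *open* if it is entered by an edge of cost $H$, and *closed* otherwise. Every star has an open tip, and there is a spanning tree with exactly one in each star. Hence $C=F\ell+F+NH$, and a tree with $o$ open tips costs

$$c(A)=C+(H-1)(o-F/H). \tag{4}$$

For $\varepsilon<\varepsilon_0:=\delta H/(2+R\Delta^2H)$ we have

$$\varepsilon C<(1-4\delta)HF. \tag{5}$$

If a sink has no open neighbor, its tree path traverses two paths of a star. Its detour is then at least $2\rho\ell$.

*Satisfiable instances.* Let $\lambda$ satisfy all edges. Take all stars, and connect the tips $(x,\varphi,\varphi(\lambda(x)))$ to $r$. Every sink is adjacent to one of these tips: use $a=\lambda(x)$ if $\lambda(y)\in B$, and $a=\lambda(x')$ otherwise. Attaching the sinks in this way gives a perfect tree.

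*$\eta$-unsatisfiable instances.* Let $\nu:=\delta^2/(8R)$. We claim that every spanning tree $A$ satisfies

$$c(A)\ge C+(1-3\delta)HF\quad\text{or}\quad\tau_A(t)\ge2\rho\ell\ \text{ for at least }\nu N\text{ sinks}. \tag{6}$$

If fewer than $\delta F$ tips are closed, the first alternative follows from (4). So assume that at least $\delta F$ tips are closed, and define

$$\Lambda(x):=\{a\in\Sigma:(x,\varphi,\varphi(a))\text{ is open for all }\varphi\in\Phi\}.$$

At most a fraction $(1-1/H)^{|\Lambda(x)|}$ of the tips of $x$ are closed. Thus $X':=\{x:|\Lambda(x)|<k\}$ contains at least a fraction $\delta/2$ of $X$. By regularity and the Cauchy–Schwarz inequality, at least a fraction $\delta^2/4$ of all pairs have $x,x'\in X'$.

Call such a pair *consistent* if $\pi_f(\Lambda(x))$ and $\pi_{f'}(\Lambda(x'))$ intersect. Label each $x$ by a uniformly random element of $\Lambda(x)$, or arbitrarily if this set is empty. Label each $y$ by projecting along a uniformly random incident edge. The expected fraction of satisfied edges is at least $1/k^2$ times the fraction of consistent pairs among all pairs. The latter is therefore at most $k^2\eta=\delta^2/8$.

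So for at least a fraction $\delta^2/8$ of all pairs, the two projected sets are disjoint. For such a pair let $B:=\pi_{f'}(\Lambda(x'))$. Then $\pi_f(a)\in B$ implies $a\notin\Lambda(x)$, and $\pi_{f'}(a)\notin B$ implies $a\notin\Lambda(x')$. Hence we can choose the maps $\varphi_a,\varphi'_a$ so that all neighbors of the corresponding sink are closed. This proves (6).

For finite $p$, give every sink the weight $HF/(\nu N(2\rho\ell)^p)$, and let $\kappa:=\delta\nu$. By (6), the left side of (3) is at least $C+(1-3\delta)HF$. The last term of (3) equals

$$\frac{HF}{\nu}\Big(\frac{bH}{\rho\ell}\Big)^p\le\delta HF.$$

With (5), this shows that no tree is balanced.

For $p=\infty$, give every sink weight 1. As $b\cdot2H<2\rho\ell$, a balanced tree would satisfy the first alternative of (6), contradicting (5). □

## 3 Instances without Good Balanced Trees

We next isolate the properties that force the constant $K_p$. In this section and the next, we fix $p$ and $\gamma\in(0,1)$ and put

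$$u:=\begin{cases}p/(p+1)&\text{if }p<\infty,\\ 1-\gamma/2&\text{if }p=\infty,\end{cases}\qquad\delta:=\frac{\gamma(1-u)}{3},\qquad b:=(1-\gamma)\frac{K_p\,\rho}{\varepsilon}.$$

For an integer $H\ge2$ we let $\ell:=\lceil uH/\varepsilon\rceil$. All sinks get weight $H/(2\rho\ell)^p$, or weight 1 if $p=\infty$.

**Lemma 1.** *Consider an instance with $N$ sinks, each with $h(t)=H$ and the weight above. Suppose that*

*(i) $\varepsilon C\le(u+\delta)NH$, and*

*(ii) every Steiner tree in which $j$ sinks have detour less than $2\rho\ell$ costs at least $C+(j-\delta N)H$.*

*Then there is no $(\varepsilon,b)$-balanced tree.*

*Proof.* Let $p$ be finite. Every sink with detour at least $2\rho\ell$ contributes at least $H$ to the left side of (3). By (ii), this side is at least $C+(1-\delta)NH$. Since $(K_p/(2u))^p=1-u$, the last term of (3) is

$$NH\Big(\frac{bH}{2\rho\ell}\Big)^p\le(1-\gamma)(1-u)NH.$$

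By (i), the right side of (3) is at most

$$C+\big(1+\delta-\gamma(1-u)\big)NH=C+(1-2\delta)NH.$$

So (3) fails.

For $p=\infty$ we have $bH<2\rho\ell$, so a balanced tree has $j=N$. By (ii) it costs at least $C+(1-\delta)NH$. This exceeds $(1+\varepsilon)C$ by (i), because $1-\delta>u+\delta$. □

The following graph is essentially the one used in [5] for $p=1$ and in [8] for $p=\infty$.

**Theorem 2.** *For all $p\in\mathbb N\cup\{\infty\}$, $\gamma\in(0,1)$, $\rho\ge1$ and $\varepsilon>0$, some spanning instance of ratio $\rho$ has no $(\varepsilon,(1-\gamma)K_p\rho/\varepsilon)$-balanced tree.*

*Proof.* Join a hub $s$ to $r$ by a path of $\ell+H$ edges, and to each of $N$ sinks by a path of $\ell$ edges. These edges have cost 1 and delay $\rho$. Join each sink to $r$ by a *shortcut* of cost and delay $H$. All other vertices except $r$ are terminals of weight zero.

Then $C=(N+1)\ell+H$ and $h(s)=H+\rho\ell$. A sink whose shortcut is unused has detour at least $2\rho\ell$, and a tree with $j$ shortcuts costs $C+j(H-1)$. Thus (ii) holds if $H\ge1/\delta$. Moreover, $\varepsilon C\le(N+1)(uH+\varepsilon)+\varepsilon H$, so (i) holds when $N=H$ is large enough. □

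## 4 Tight Hardness for Steiner Instances

We now modify this graph so that a satisfying labeling pays for all shortcuts. Each path from the hub to a sink gets an initial section of cost $H$ whose inner vertices are Steiner vertices. Deleting this section would compensate for the shortcut. However, further terminals hang on each of its inner vertices, and moving them elsewhere at no extra cost requires satisfying an edge of the label cover instance.

Let $H:=\lceil2/\delta\rceil$, and apply Proposition 1 with $\eta:=\delta/2$. Write $Z:=X\cup Y$ and $N:=|\mathcal E|$. By taking disjoint copies, we may assume $N\ge2/\delta$. Let $M:=(\Delta+2)H$. We use *light* edges of cost 1 and delay $\rho$, *heavy* edges of cost $M$ and delay $\rho M$, and *shortcuts* of cost and delay $H$. The graph has four parts.

1. The *trunk* is a path of $\ell+H$ light edges from $r$ to a hub $s$. Its vertices other than $r$ are terminals.
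2. For each $f\in\mathcal E$ there is a sink $t_f$, with a shortcut to $r$ and a path of $\ell+H$ light edges to $s$. The vertices of this path other than $s$ form the *arm* of $f$. The first $\ell+1$ of them, starting with $t_f$, are terminals. The remaining $H-1$ are Steiner vertices and form the *spine* of $f$.
3. For each $z\in Z$ there are a terminal $q_z$ and Steiner vertices $(z,a)$, $a\in\Sigma$, called *label vertices*. Each $(z,a)$ has heavy edges to $s$ and to $q_z$.
4. For each $f=\{x,y\}\in\mathcal E$ with $x\in X$, each vertex $v$ of its spine, and each $a\in\Sigma$, there is a terminal $q_{v,a}$, called a *tooth*. It has heavy edges to $v$, to $(y,\pi_f(a))$, and to all $(x,a')$ with $a'\ne a$.

The vertices $t_f$ are the only sinks, and $h(t_f)=H$. Every $r$-$s$-path is the trunk or begins with a shortcut followed by $\ell$ light edges. Hence $h(s)\ge H+\rho\ell$.

Let $A_0$ consist of all light edges, the edge from each tooth to its spine vertex, and one path $s,(z,a),q_z$ for each $z\in Z$, with $a$ arbitrary. This Steiner tree has cost

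$$C_0:=(N+1)(\ell+H)+M\big(2|Z|+N(H-1)|\Sigma|\big).$$

**Lemma 2.** *The tree $A_0$ is a minimum Steiner tree. If the label cover instance is $\eta$-unsatisfiable, then condition (ii) of Lemma 1 holds.*

*Proof.* Let $A$ be any Steiner tree. Because of $q_z$, it contains a label vertex of every $z\in Z$. Say it contains $|Z|+k$ label vertices. Each of them, each $q_z$, and each tooth is charged $M$. The trunk vertices, including $s$, are charged at least $\ell+H$ in total. For the arm of $f$ there are three cases.

(a) Some vertex of the arm is entered by a heavy edge. Then the arm is charged at least $\ell+M\ge(\ell+H)+(H-1)$.

(b) Case (a) does not apply, and $A$ uses the shortcut of $t_f$. Then the arm is charged $\ell+H$ plus the number of its spine vertices in $A$.

(c) Neither case applies. Then $t_f$ is reached from $s$ through the whole arm, which is charged $\ell+H$. Moreover, $\tau_A(t_f)\ge h(s)+\rho\ell-H\ge2\rho\ell$.

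Every arm is charged at least $\ell+H$. Thus $c(A)\ge C_0+Mk$, and $C=C_0$.

For the second claim, choose for every $z$ a label $\lambda(z)$ with $(z,\lambda(z))\in V(A)$. Call $f=\{x,y\}$ *released* if $\lambda$ satisfies $f$, or if $x$ or $y$ has more than one label vertex in $A$. At most $\eta N+\Delta k$ edges are released.

Suppose that $f$ is not released, and let $v$ be a vertex of its spine. None of the label vertices adjacent to the tooth $q_{v,\lambda(x)}$ lies in $A$, so $v$ must lie in $A$. Hence $A$ contains all $H-1$ vertices of this spine.

If $j$ sinks have detour less than $2\rho\ell$, their arms are in case (a) or (b). Each such arm whose edge is not released is charged at least $(\ell+H)+(H-1)$. Therefore

$$c(A)-C\;\ge\;Mk+(H-1)(j-\eta N-\Delta k)\;\ge\;(H-1)(j-\eta N)\;\ge\;(j-\delta N)H.$$

The last step uses $j-\eta N\le N\le\delta NH/2$ and $\eta=\delta/2$. □

**Lemma 3.** *If the label cover instance is satisfiable, there is a perfect tree.*

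*Proof.* Let $\lambda$ satisfy all edges. Take the trunk, all shortcuts, the first $\ell$ light edges of every arm, and the paths $s,(z,\lambda(z)),q_z$.

Consider a tooth $q_{v,a}$ belonging to $f=\{x,y\}$. If $a\ne\lambda(x)$, attach it to $(x,\lambda(x))$. Otherwise attach it to $(y,\pi_f(a))=(y,\lambda(y))$. The result is a Steiner tree of cost $C_0$ in which every sink has delay $H$. □

**Theorem 3.** *For all $p\in\mathbb N\cup\{\infty\}$ and $\gamma\in(0,1)$ there is an $\varepsilon_0>0$ such that the following holds for all $\rho\ge1$ and $0<\varepsilon\le\varepsilon_0$. Given an instance of ratio $\rho$ together with a minimum Steiner tree, it is NP-hard to distinguish between these cases:*

- *there is a perfect tree;*
- *there is no $(\varepsilon,(1-\gamma)K_p\rho/\varepsilon)$-balanced tree.*

*Proof.* The instance and $A_0$ are constructed in polynomial time. By Lemmas 1–3, only condition (i) remains to be checked.

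Since $|Z|\le2N$, we have $C\le(N+1)\ell+QN$ with $Q:=2H+M(4+H|\Sigma|)$. This constant depends only on $p$ and $\gamma$. For $\varepsilon\le\varepsilon_0:=\delta H/(2Q+4)$ and $N\ge2/\delta$, we obtain

$$\varepsilon C\le(N+1)(uH+\varepsilon)+\varepsilon QN\le uNH+H+\varepsilon(Q+2)N\le(u+\delta)NH.\qquad\square$$

For the original objective function, this gives the following statement.

**Corollary 1.** *Assume P ≠ NP. Let $\gamma\in(0,1)$ and let $\varepsilon>0$ be sufficiently small. No polynomial-time algorithm, given a uniform instance and a minimum Steiner tree, always finds a tree whose value (1) is at most*

$$(1+\varepsilon)\,C^*+\Big(1+\frac{1-\gamma}{2\varepsilon}\Big)D^*,$$

*where $C^*$ and $D^*$ are the two terms of (1) for an optimum solution.*

*Proof.* If a perfect tree exists, every optimum solution has $C^*=C$ and $D^*=D$, so the output is $(\varepsilon,(1-\gamma)/(2\varepsilon))$-balanced. Testing (3) for the output would distinguish the two cases of Theorem 3 with $p=\rho=1$. □

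## 5 A Matching Algorithm for Every Exponent

For $p=\infty$, the shallow-light algorithm [7, 8] matches Theorems 2 and 3. So let $p$ be finite, and let $A_0$ be any Steiner tree. Its total edge delay $L$ is at most $\rho\,c(A_0)$.

As in [7], we connect some *ports* of $A_0$ to the root by minimum-delay paths. For $t,v\in V(A_0)$ let

$$\tau(t,v):=h(v)+d_{A_0}(v,t)-h(t)\ge0$$

be the detour of $t$ when it is served through $v$. For $r\in S\subseteq V(A_0)$ define

$$P_p(w,S):=\sum_{v\in S}h(v)+\sum_{t\in T}w(t)\min_{v\in S}\tau(t,v)^p.$$

Add a minimum-delay $r$-$v$-path to $A_0$ for every $v\in S$, and let $A$ be a shortest path tree of the union with respect to $d$. Since $c\le d$,

$$c(A)+\sum_{t\in T}w(t)\tau_A(t)^p\le c(A_0)+P_p(w,S). \tag{7}$$

The algorithm chooses $S$ by linear programming. To analyze it, we turn an optimum dual solution for the exponent $p$ into a feasible dual solution for the exponent 1 with different weights. We then apply the known bound for that case. This bound is due to [5], and we include the proof from [12] in our notation.

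**Lemma 4.** *For all weights $w'\ge0$ and all $q>0$, some set $S$ satisfies*

$$P_1(w',S)\le\frac{qL}{2}+\frac1q\sum_{t\in T}w'(t)h(t).$$

*Proof.* Starting at 0, assign consecutive intervals of lengths $w'(t)$ to the terminals in depth-first order. Append an interval for $r$, of length $w'(r)$, so that the total length is a multiple of $q$. Choose $\theta\in[0,q)$ uniformly at random, and let $n_v$ count the points of $\theta+q\mathbb Z$ in the interval of $v$. Then $\mathbb E[qn_v]=w'(v)$ and $\sum_v qn_v=\sum_v w'(v)$.

Let $S:=\{r\}\cup\{v:n_v>0\}$. The expected value of $\sum_{v\in S}h(v)$ is at most $\frac1q\sum_t w'(t)h(t)$.

Transport the supplies $w'(t)$ to the demands $qn_v$ along $A_0$, sending across each edge only the imbalance of the subtree below it. The terminals of a subtree occupy one interval. If $\alpha$ is the fractional part of its length divided by $q$, the expected absolute imbalance is $2q\alpha(1-\alpha)\le q/2$. So the total delay $J$ of the transport satisfies $\mathbb E[J]\le qL/2$.

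Summing $\tau(t,v)$ over the transported amounts gives

$$\sum_{t\in T}w'(t)\min_{v\in S}\tau(t,v)\le J+\sum_v\big(qn_v-w'(v)\big)h(v).$$

The last sum has expectation zero, so some $\theta$ yields the claim. □

**Lemma 5.** *In polynomial time one can compute a set $S$ and numbers $a_t\ge0$ $(t\in T)$, with $a_t=0$ whenever $w(t)=0$, such that $P_p(w,S)\le\sum_t a_t$ and*

$$\sum_{t\in T}\big(a_t-w(t)\tau(t,v)^p\big)^+\le h(v)\qquad(v\in V(A_0)). \tag{8}$$

*Proof.* We use Kolen's covering formulation of facility location on trees [9]. Let $0=\tau_{t,0}<\dots<\tau_{t,m_t}$ be the distinct values of $\tau(t,\cdot)$. For $0\le j<m_t$ put

$$B_{t,j}:=\{v:\tau(t,v)\le\tau_{t,j}\},\qquad g_{t,j}:=w(t)\big(\tau_{t,j+1}^p-\tau_{t,j}^p\big).$$

Consider the linear program

$$\min\Big\{\sum_v h(v)y_v+\sum_{t,j}g_{t,j}z_{t,j}\;:\;\sum_{v\in B_{t,j}}y_v+z_{t,j}\ge1\text{ for all }t,j,\quad y,z\ge0\Big\}.$$

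Attach to every $v\neq r$ a new leaf $v'$ at distance $h(v)$, and let $r':=r$. Then $v\in B_{t,j}$ if and only if $v'$ lies in the ball of radius $h(t)+\tau_{t,j}$ around $t$ in the extended tree. The incidence matrix of balls versus vertices of a tree is a balanced matrix [9, 14]. It remains so when columns are deleted and unit columns are appended. For a balanced matrix $\mathcal M$, the polyhedron $\{x\ge0:\mathcal Mx\ge\mathbf 1\}$ is integral [6].

We can thus compute an integral optimum $(y,z)$. For $S:=\{r\}\cup\{v:y_v>0\}$, the value $P_p(w,S)$ is at most the optimum of the program.

Let $(\alpha_{t,j})$ be an optimum dual solution and $a_t:=\sum_j\alpha_{t,j}$. The optimum equals $\sum_t a_t$, and

$$0\le\alpha_{t,j}\le g_{t,j},\qquad\sum_{(t,j):\,v\in B_{t,j}}\alpha_{t,j}\le h(v).$$

For fixed $t$ and $v$, the numbers $g_{t,j}$ with $v\notin B_{t,j}$ sum to $w(t)\tau(t,v)^p$. Hence

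$$\big(a_t-w(t)\tau(t,v)^p\big)^+\le\sum_{j:\,v\in B_{t,j}}\alpha_{t,j}.$$

Summing over $t$ gives (8). □

**Theorem 4.** *Let $p\in\mathbb N$. Given an instance of ratio $\rho$ and a Steiner tree $A_0$, one can compute in polynomial time a Steiner tree $A$ such that, for all $\varepsilon>0$,*

$$c(A)+\sum_{t\in T}w(t)\tau_A(t)^p\le(1+\varepsilon)\,c(A_0)+\Big(\frac{K_p\,\rho}{\varepsilon}\Big)^p\sum_{t\in T}w(t)h(t)^p.$$

*Proof.* Take $S$ and $a$ from Lemma 5. By (7), it suffices to bound $\sum_t a_t$. All sums below range over the terminals with $a_t>0$. For these, define

$$R_t:=\big(a_t/w(t)\big)^{1/p},\qquad w'(t):=a_t/R_t,$$

and let $w'$ vanish elsewhere. For $0\le\tau\le R_t$ we have $w(t)\tau^p=a_t(\tau/R_t)^p\le w'(t)\tau$. For $\tau>R_t$ we have $a_t-w'(t)\tau<0$. So (8) implies

$$\sum_t\big(a_t-w'(t)\tau(t,v)\big)^+\le h(v)\qquad(v\in V(A_0)).$$

Let $S'$ be the set given by Lemma 4 for $w'$ and $q$, and let $v_t\in S'$ minimize $\tau(t,\cdot)$. Then

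$$\begin{aligned}\sum_t a_t&\le\sum_t w'(t)\tau(t,v_t)+\sum_{v\in S'}\sum_t\big(a_t-w'(t)\tau(t,v)\big)^+\\&\le P_1(w',S')\le\frac{qL}{2}+\sum_t a_t\frac{h(t)}{qR_t}.\end{aligned}$$

Choose $u:=p/(p+1)$ and $q:=\varepsilon/(u\rho)$, and write $\xi_t:=2h(t)/(qR_t)$. Multiplying by $2u$ and rearranging gives

$$\sum_t a_t\,u\,(2-\xi_t)\le uqL\le\varepsilon\,c(A_0).$$

Bernoulli's inequality $\xi^p\ge1+p(\xi-1)$ is equivalent to $1\le u(2-\xi)+\xi^p/(p+1)$. Therefore

$$\sum_t a_t\le\varepsilon\,c(A_0)+\sum_t\frac{a_t\,\xi_t^p}{p+1}=\varepsilon\,c(A_0)+\frac1{p+1}\Big(\frac{2u\rho}{\varepsilon}\Big)^p\sum_t w(t)h(t)^p.$$

As $(2u)^p/(p+1)=K_p^p$, the theorem follows. □

Together with Theorems 2 and 3, this determines both the existential and the computational threshold.

**Corollary 2.** *Let $p\in\mathbb N\cup\{\infty\}$ and $\rho\ge1$.*

*(a) For every $\varepsilon>0$, the least $b$ for which every instance of ratio $\rho$ has an $(\varepsilon,b)$-balanced tree is $K_p\rho/\varepsilon$.*

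*(b) Consider only instances of ratio $\rho$ that have a perfect tree and are given together with a minimum Steiner tree. Unless P = NP, the infimum of all $b$ for which an $(\varepsilon,b)$-balanced tree can be found in polynomial time is $(1-o(1))K_p\rho/\varepsilon$ as $\varepsilon\to0$.*

## 6 Conclusion

Assume P ≠ NP. As $\varepsilon\to0$, the delay term $\rho/\varepsilon$ in the trade-off of Khazraei and Held can be improved by a factor of two and no more. This remains true when the algorithm receives a minimum Steiner tree and is compared with the optimum solution itself. The same construction shows that the constant of the shallow-light algorithm is asymptotically optimal for bounding the delays of prescribed sinks. The constants $K_p$ connect these two cases.

For spanning instances with a perfect tree, Theorem 1 and Section 5 determine the order $\Theta(\rho/\varepsilon)$ but not the leading constant. For $p=\infty$ that constant lies between 1 and 2. The spines of Section 4 depend on Steiner vertices, so closing this gap needs a different argument.
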